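# The SySCD Rate: A Short Proof and a Necessary Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper revisits the convergence theorem for SySCD, the parallel coordinate descent method of Ioannou, Mendler-Dünner and Parnell (2019). The published proof nests three imported convergence theorems. We replace all three by one elementary inequality. This proves the published rate, with its exact constants, in three cases: one inner round, one thread per node, or any number of inner rounds with an explicit bound on the local work. These cases include the recommended parameters. We do not prove the published rate for all parameters, because **it is false in that generality**. We give a counterexample with uniformly random re-partitioning, and our short proof yields a corrected rate for all parameters.

## 1 Introduction

SySCD has four nested loops, which follow the hardware: numa nodes, threads, buckets of coordinates, and single coordinates. Its published analysis draws on different theories for the different loops. One reason for progress suffices for all of them. If we move a suitable fraction of the way to a minimizer, the strong convexity of the regularizer cancels the curvature of the smooth term.

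*Setup.* The problem is to minimize

$$F(\alpha)=f(A\alpha)+g(\alpha),\qquad g(\alpha)=\sum_{i=1}^n g_i(\alpha_i),\qquad A=[x_1,\dots,x_n].$$

Here $f$ is convex and $\gamma$-smooth, and each $g_i$ is closed, proper and $\mu$-strongly convex. There are $K$ nodes with $P$ threads each, buckets have size $B$, and the loop lengths are $T_1,\dots,T_4\ge1$. Put $c_A=\|A\|_{op}^2$ and

$$\kappa=\frac{\mu}{\mu+\gamma Kc_A},\qquad s=\frac{\mu}{\mu+\gamma KPc_A},\qquad \sigma=\frac{\mu}{\mu+\gamma KP},\qquad r=\frac s\kappa\le1,$$

$$\beta=1-\Big(1-\frac\sigma n\Big)^{T_4},\qquad \theta=\Big(1-\beta s\frac Bn\Big)^{T_3}.$$

Let $\varepsilon_0<\infty$ and $\varepsilon$ be the initial and final values of $F-\min F$. Theorem 1 of Ioannou et al. (2019) asserts that

$$\mathbb E[\varepsilon]\le\Big(1-\kappa\Big[1-\big(1-(1-\theta)r\big)^{T_2}\Big]\Big)^{T_1}\varepsilon_0. \tag{1}$$

**Contributions.**

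1. We prove a linear rate for all parameters from a single inequality. The proof uses no duality and no earlier convergence theorem.
2. The same proof gives (1) when $T_2=1$, when $P=1$, and when the local work satisfies condition (4) below.
3. We show that (1) fails for some of the remaining parameters, so a restriction or correction is unavoidable.

## 2 Background

Analyses of *hierarchical* methods assume that each local solver removes a fixed fraction of its subproblem's suboptimality, and then pass this guarantee up a level. The assumption comes from CoCoA (Smith et al., 2018). Cho et al. (2017) use it recursively for dual coordinate ascent on trees, and Dünner et al. (2018) use it for two-level CoCoA. Ioannou et al. (2019) combine the latter result with rates for block coordinate descent (Dünner et al., 2017) and SDCA (Shalev-Shwartz and Zhang, 2013). We keep this level-by-level accounting and prove every step directly.

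Work on *composite* minimization often bounds progress by testing a point between the iterate and a minimizer. Nesterov (2013) does this for proximal gradient steps, Richtárik and Takáč (2014) for random block steps, and Lee and Wright (2018a,b) for inexactly minimized quadratic models. Our Lemma 1 is this known argument, stated for two functions and an arbitrary partition into blocks. The simplification is that this one statement handles every loop of SySCD.

Mendler-Dünner and Lucchi (2020) quantify the benefit of *re-partitioning* for a single level of parallelism. Our counterexample concerns its interaction with a second level.

## 3 Bottlenecks in the Published Analysis

We first restate the algorithm in terms of two models. Write $v_{[k]}$ and $v_{[k,p]}$ for $v$ with all entries set to zero outside node $k$ and thread $(k,p)$, respectively. An outer round starting at $\alpha$ uses $G=Q+g$, where

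$$Q(u)=f(A\alpha)+\nabla f(A\alpha)^\top A(u-\alpha)+\frac{\gamma K}2\sum_k\|A(u-\alpha)_{[k]}\|^2 .$$

An inner round starting at $u$ uses

$$M(u+v)=Q(u)+\nabla Q(u)^\top v+\frac{\gamma KP}2\sum_{k,p}\|Av_{[k,p]}\|^2+g(u+v).$$

Up to a constant, $M$ is a sum of independent problems, one per thread. These are the local subproblems in Appendix A.2 of Ioannou et al. (2019). Smoothness of $f$ and Cauchy–Schwarz give

$$F\le G\le M,\qquad F(\alpha)=G(\alpha),\qquad G(u)=M(u). \tag{2}$$

At each of these two points of contact, the smooth parts also have equal gradients.

> **Algorithm 1 (SySCD).** Divide the coordinates into buckets and the buckets among the nodes. Repeat $T_1$ times:
>
> 1. Form $G$ at $\alpha$ and set $u\leftarrow\alpha$.
> 2. Repeat $T_2$ times:
>    - Re-partition each node's buckets among its threads, and form $M$ at $u$.
>    - Each thread makes $T_3$ *visits*. A visit draws one of the thread's buckets uniformly. It then, $T_4$ times, draws a coordinate of that bucket uniformly and minimizes $M$ in that coordinate.
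>    - Combine the threads' coordinates into $u^+$ and set $u\leftarrow u^+$.
> 3. Set $\alpha\leftarrow u$.

Three points in the published statement need attention.

**(B1) The constant $c_A$.** The main text defines it as $\|A\|_{op}$, whereas the proof uses the square. The square is needed. Take $n=B=9$, $K=P=T_1=T_2=\gamma=\mu=1$, $A=(1,\dots,1)$, $f=0$ and $g_i(t)=t^2/2$, and start at $\alpha=\mathbf 1$. As $T_3\to\infty$ the output tends to $0.9\alpha$, which leaves the fraction $0.81$ of the error. With $c_A=3$, (1) would promise $0.75$.

**(B2) The scale of the columns.** The constant $\sigma$ comes from SDCA, whose analysis normalizes $\|x_i\|\le1$. We make this convention explicit and relax it in Remark 2.

**(B3) The inner rate.** Bound (1) credits every inner round with the fraction $(1-\theta)r$. This is the rate one would obtain if $\nabla^2Q=\gamma Kc_AI$, but in general only $\nabla^2Q\preceq\gamma Kc_AI$ holds. The first inner round still earns this credit, because there $M$ touches $F$ itself. Later rounds need not. Unlike (B1) and (B2), this is not a matter of convention.

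## 4 Convergence Analysis

**Theorem 1.** *Assume $\|x_i\|\le1$, and let $N\le n$ bound the number of coordinates held by any thread. For every partitioning rule, Algorithm 1 satisfies*

$$\mathbb E[\varepsilon]\le\Big(1-\kappa\Big[1-\big(1-(1-\theta)r\big)\,q^{\,T_2-1}\Big]\Big)^{T_1}\varepsilon_0 \tag{3}$$

*with $q=1-(1-\theta)s$. One may take $q=\theta$ if $P=1$ or if*

$$N\,T_3\,(T_4+B)\le n^2. \tag{4}$$

*In particular, the published bound (1) holds if $T_2=1$, if $P=1$, or if (4) holds.*

*Proof sketch.* Lemma 1 says that blocks of curvature at most $L$ together offer the fraction $\mu/(\mu+L)$ of the available decrease. The curvatures $\gamma KP$, $\gamma KPc_A$ and $\gamma Kc_A$ give the constants $\sigma$, $s$ and $\kappa$. By (2), a decrease in $M$ passes to $G$ and then to $F$. Appendix A gives the complete proof.

**Remark 1 (Hyperparameters).** Ioannou et al. (2019) recommend $T_4=B$, $T_3=n/(PBK)$ and $T_2=1$, and use these values in their experiments. Theorem 1 gives (1) for these $T_3,T_4$ and *every* $T_2$. Indeed, with equal loads $N=n/(KP)$, the left side of (4) is $2n^2/(KP)^2$. So either (4) holds or $P=1$.

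## 5 Limits of the Published Rate

**Theorem 2.** *There is an instance with $K=T_1=\gamma=1$ and $\|x_i\|\le1$ on which Algorithm 1 violates (1), under either definition of $c_A$. Its partitions are independent, uniformly random, and have parts of equal size.*

*Proof sketch.* One coordinate has slope $-1$ over a very long range. For $T_2=3P$ and accurate local solves, this makes (1) promise a decrease above $0.47$. The other coordinates form groups of six, which can move appreciably only when one thread holds all six. With high probability no group is assembled twice, so its move cannot be undone. The groups quickly push the shared vector to $6/7$ and hold it there, which slows the first coordinate. The total decrease is about $3/7$. Appendix B gives the complete proof.

## 6 Conclusion

One convexity inequality proves the linear convergence of SySCD, and it recovers the published constants for the parameters used in practice. For unrestricted parameters, (1) is false and (3) is a valid replacement. The counterexample needs very many threads and very long local solves, so it does not affect the reported experiments. We do not claim that the three cases in Theorem 1 are the only ones in which (1) holds.

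## Appendix A: Proof of Theorem 1

**Definition 1.** For a set $I$ of coordinates, let

$$\operatorname{gap}_I(\Phi,u)=\Phi(u)-\min\{\Phi(u+d):\operatorname{supp}d\subseteq I\}.$$

We omit $I$ when it contains all coordinates. An update within $I$ lowers $\Phi$ and $\operatorname{gap}_I(\Phi,\cdot)$ by the same amount.

**Lemma 1.** *Let $\Phi=\phi+g$ and $\Psi=\psi+g$, where $\phi,\psi$ are convex and differentiable with $\nabla\phi(u)=\nabla\psi(u)$ at some $u\in\operatorname{dom}g$. Partition $I$ into blocks $J$, along each of which $\psi$ is $L$-smooth. Then*

$$\sum_J\operatorname{gap}_J(\Psi,u)\ \ge\ \frac{\mu}{\mu+L}\operatorname{gap}_I(\Phi,u).$$

*Proof.* Let $d$ attain $\operatorname{gap}_I(\Phi,u)$, let $d_J$ be its part in $J$, and put $\lambda=\mu/(\mu+L)$. Smoothness and strong convexity give

$$\Psi(u+\lambda d_J)-\Psi(u)\le\lambda\big[\nabla\phi(u)^\top d_J+g(u+d_J)-g(u)\big]+\tfrac12\big[L\lambda^2-\mu\lambda(1-\lambda)\big]\|d_J\|^2.$$

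The second bracket is zero. Since $g$ is separable and $\phi$ is convex, the first brackets sum over $J$ to at most $\Phi(u+d)-\Phi(u)$. ∎

In A.1 and A.2, expectations are conditional on the state and partition at the start of an inner round.

### A.1 Nodes and Threads

We show in A.2 that

$$\mathbb E[M(u)-M(u^+)]\ge(1-\theta)\operatorname{gap}(M,u). \tag{5}$$

By (2), $G$ decreases at least as much as $M$. Lemma 1 with $(\Phi,\Psi)=(G,M)$ and one block gives $\operatorname{gap}(M,u)\ge s\operatorname{gap}(G,u)$. Hence

$$\mathbb E[G(u)-G(u^+)]\ge(1-q)\operatorname{gap}(G,u) \tag{6}$$

with $q=1-(1-\theta)s$. If $P=1$, then $M=G$, and (5) is (6) with $q=\theta$.

### A.2 Buckets

Apply Lemma 1 with $\Phi=\Psi=M$ to a bucket split into single coordinates, with $L=\gamma KP$. In expectation, each update removes at least the fraction $\sigma/B$ of the bucket's gap. A visit therefore removes at least the fraction

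$$\beta'=1-(1-\sigma/B)^{T_4}\ge\beta.$$

Apply the lemma again to a thread split into its at most $n/B$ buckets, with $L=\gamma KPc_A$. In expectation, each visit removes at least the fraction $\beta sB/n$ of the thread's gap, so $T_3$ visits leave at most the fraction $\theta$. Summing over threads proves (5).

Now assume (4), and count only the first visit of each thread, since later visits cannot increase $M$. Each bucket is visited first with probability at least $B/N$. Lemma 1 with $(\Phi,\Psi)=(G,M)$ and all buckets as blocks gives

$$\mathbb E[G(u)-G(u^+)]\ge\beta's\frac BN\operatorname{gap}(G,u).$$

Using $1-Tx\le(1-x)^T\le1/(1+Tx)$ for $x\in[0,1]$, together with $\sigma\le1$ and (4), we get

$$\beta's\frac BN\ \ge\ \frac{T_4\sigma sB}{N(T_4+B)}\ \ge\ \frac{T_3T_4\sigma sB}{n^2}\ \ge\ 1-\theta .$$

So (6) again holds with $q=\theta$.

### A.3 Overall Rate

Fix an outer round starting at $\alpha$. Let $D=\operatorname{gap}(F,\alpha)$, and let $X_t$ be the expected decrease of $G$ after $t$ inner rounds. Lemma 1 with $\Phi=F$ and one block gives $\operatorname{gap}(G,\alpha)\ge\kappa D$. For the first inner round it also gives $\operatorname{gap}(M,\alpha)\ge sD=r\kappa D$. By (5) and (6),

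$$X_1\ge(1-\theta)r\,\kappa D,\qquad X_{t+1}\ge X_t+(1-q)(\kappa D-X_t).$$

Therefore

$$\kappa D-X_{T_2}\le q^{\,T_2-1}\big(1-(1-\theta)r\big)\kappa D.$$

By (2), the expected decrease of $F$ is at least $X_{T_2}$. Iterating over the outer rounds proves (3). Finally, (3) equals (1) when $T_2=1$, and it implies (1) when $q=\theta$, because $\theta\le1-(1-\theta)r$. ∎

**Remark 2 (Unnormalized data).** If $\|x_i\|^2\le R$, the proof is unchanged with $\sigma=\mu/(\mu+\gamma KPR)$. If $T_4B\le n$, then (5) holds with the original $\theta$ and no normalization at all. To see this, split a thread into single coordinates and take $L=\gamma KPc_A$. The first update of a visit then already removes the expected fraction $s/n\ge\beta sB/n$ of the thread's gap.

## Appendix B: Proof of Theorem 2

We analyze an idealized process and then realize it as a limit of SySCD. The design is inspired by the familiar fact that many successive projections can turn a vector with almost no loss of length. Here many irreversible steps move the shared vector with almost no decrease in $G$.

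### B.1 An Idealized Process

Let $h=6/7$ and $P\ge2$. Define

$$\ell(V)=\begin{cases}h,&V\le P^{-h},\\ \log_P(1/V),&P^{-h}\le V\le1,\\ 0,&V\ge1,\end{cases}\qquad c(z)=-\int_0^z\ell(P\zeta)\,d\zeta .$$

The function $\ell$ is continuous and nonincreasing, so $c$ is convex. We will use

$$-Pc(V/P)=\int_0^V\ell\ \le\ V\ell(V)+\frac{\max(V,0)}{\ln P}. \tag{7}$$

For $V\le0$ this is an equality. For $V>0$ it follows by integrating $\ell(W)\le\ell(V)+\log_P(V/W)$ over $0<W\le V$.

The process has a variable $z_0$ and a variable $z_S$ for each six-element set $S\subseteq\{1,\dots,6P-1\}$. All start at zero. Put

$$H(z)=-z_0+\sum_Sc(z_S),\qquad y=z_0+\sum_Sz_S .$$

In each of $3P$ rounds, split $\{0,\dots,6P-1\}$ uniformly and independently into $P$ groups of six. The group containing $0$ owns $z_0$, and every other group $S$ owns $z_S$. Simultaneously, each group adds to its variable the minimizer $\omega$ of

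$$y\omega+\tfrac P2\omega^2+H(z+\omega e), \tag{8}$$

where $e$ is the unit vector of that variable.

**Lemma 2.** *As $P\to\infty$, the final state satisfies $\mathbb E[-H(z)]\le3/7+o(1)$.*

*Proof.* The optimality condition for (8) is $y+P\omega=1$ for $z_0$, and $y+P\omega=\ell(Pz_S+P\omega)$ for $z_S$. The new $y$ is the average of these $P$ numbers, so it lies in $[0,1]$. It follows that $|\omega|\le1/P$, and $H$ changes by at most $1$ per round.

The probability that some group occurs twice is at most

$$\binom{3P}2P^2\Big/\binom{6P}6=O(P^{-2}).$$

This event contributes $O(1/P)$ to the expectation, so assume that no group occurs twice.

Every owned $z_S$ is then zero before its update. In round $t$ they all move by $V_t/P$, where

$$y_t+V_t=\ell(V_t)=:\ell_t,\qquad y_{t+1}=\ell_t+\frac{1-\ell_t}P.$$

Since $V-\ell(V)$ is strictly increasing, $\ell_t$ and $y_{t+1}$ are nondecreasing functions of $y_t$. As $y_1\ge y_0=0$, both sequences are nondecreasing. Thus $\ell_t\le y_{t+1}\le h+1/P$, and

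$$\Delta_t:=y_{t+1}-y_t=\frac{1-y_t}P+\Big(1-\frac1P\Big)V_t\ \ge\ \Big(1-\frac1P\Big)\max(V_t,0),\qquad\sum_t\Delta_t\le1 .$$

By (7), the decrease of $H$ in round $t$ is

$$\frac{1-y_t}P-(P-1)\,c(V_t/P)\ \le\ \frac{(1-y_t)(1-\ell_t)}P+\ell_t\Delta_t+\frac{\Delta_t}{\ln P}.$$

We sum the three terms on the right over $t$.

- If $\ell_t<h$, then $V_t>P^{-h}$ and $\Delta_t\ge P^{-h}/2$. This happens at most $2P^h=o(P)$ times. Once $\ell_t=h$, all later rounds have $\ell=h$ and $y\ge h$. So the first terms sum to at most $3(1-h)^2+o(1)$.
- If $V_t>0$, then $V_t\le\ell(V_t)\le1/(V_t\ln P)$. Hence $\max_t\Delta_t\le1/P+(\ln P)^{-1/2}$, and
$$\sum_t\ell_t\Delta_t\le\sum_ty_{t+1}\Delta_t=\tfrac12y_{3P}^2+\tfrac12\sum_t\Delta_t^2\le\tfrac12h^2+o(1).$$
- The third terms sum to at most $1/\ln P$.

Finally, $3(1-h)^2+h^2/2=3/7$. ∎

From now on, fix $P$ so large that $\mathbb E[-H(z)]<0.45$.

### B.2 The Instance

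Take $K=T_1=T_4=\gamma=1$, $T_2=3P$ and $f=0$, and start at $\alpha=0$. There are $6P$ buckets of size $B=\binom{6P-2}5$, numbered from $0$.

- Bucket $j\ge1$ contains one coordinate $(S,j)$ for each set $S\ni j$ from B.1.
- Bucket $0$ contains a coordinate $0$ and $B-1$ padding coordinates. The latter have zero columns and $g_i(t)=\mu t^2/2$. They stay at zero, and we omit them.

Let $\Lambda$ be a large integer and put $\mu=\Lambda^{-5}$. Use the rescaled variables $w_0=\alpha_0$ and $w_{S,j}=\alpha_{S,j}/\Lambda^2$. For $w_S=(w_{S,j})_{j\in S}$, let $\bar w_S$ be its mean and let $\Pi w_S=w_S-\bar w_S\mathbf 1$. Define

$$A\alpha=\big(Y(w),\,(\Lambda\Pi w_S)_S\big),\qquad Y(w)=w_0+\sum_S\bar w_S,$$

$$g(\alpha)=\tilde g(w)=-w_0+\frac16\sum_S\sum_{j\in S}c(w_{S,j})+\frac\mu2\|\alpha\|^2 .$$

This $g$ is separable and $\mu$-strongly convex, and $\mu\|\alpha\|^2\le\|w\|^2/\Lambda$. Column $0$ of $A$ is a unit vector and all other columns have norm $O(1/\Lambda)$. So $\|x_i\|\le1$ for large $\Lambda$, and $c_A\to1$ under either definition.

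If one wants $\gamma=1$ to be the exact smoothness constant, give one padding coordinate a unit column in a new row, and let $f$ be half the square of that row. That coordinate still stays at zero, and nothing else changes.

**Lemma 3.** *Fix the partitions, and suppose each inner round minimizes $M$ exactly. Then, after every round, $w_0\to z_0$, $w_S\to z_S\mathbf 1$ and $\Lambda\Pi w_S\to0$ as $\Lambda\to\infty$.*

*Proof.* We use induction on the round. A thread chooses an increment $v$ of $w$, supported on its own coordinates, to minimize

$$Y(w)Y(v)+\frac P2Y(v)^2+\sum_S\Big[\langle\Lambda\Pi w_S,\Lambda\Pi v_S\rangle+\frac P2\|\Lambda\Pi v_S\|^2\Big]+\tilde g(w+v).$$

If the thread lacks some bucket of $S$, then $\Pi v_S=0$ forces $v_S=0$. So the increments with $\Pi v_S=0$ for all $S$ form a line $\mathbb R\hat e$. If the thread holds bucket $0$, then $\hat e$ is the indicator of coordinate $0$. Otherwise it is the indicator of the six coordinates $(S,j)$ of the thread's own group $S$. In both cases $Y(\hat e)=1$.

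Write $v=\omega\hat e+\xi/\Lambda$ with $\xi\perp\hat e$. By the induction hypothesis, the objective converges pointwise in $(\omega,\xi)$ to

$$y\omega+\frac P2\omega^2+H(z+\omega e)+\frac P2\sum_S\|\Pi\xi_S\|^2 .$$

This limit is strongly convex. Its minimizer has $\xi=0$ and the $\omega$ of (8).

Finite convex functions that converge pointwise to a finite limit converge uniformly on compact sets (Rockafellar, 1970, Theorem 10.8). On any small sphere around the limit's minimizer, the objectives therefore eventually exceed their value at the center. By convexity, their minimizers lie inside that sphere. Hence $v\to\omega\hat e$ and $\Lambda\Pi v_S=\Pi\xi_S\to0$. Adding the $P$ increments completes the induction. ∎

### B.3 Comparison with the Published Rate

There are finitely many sequences of partitions, and for each of them Lemma 3 gives $F(\alpha)\to H(z)$. Since $F(0)=0$, the expected decrease under exact solves is below $0.45$ for all large $\Lambda$.

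Fix such a $\Lambda$ and run Algorithm 1 with $T_3\to\infty$, so that $\theta\to0$. By (5) and strong convexity, conditionally on $u$ and the partition,

$$\mathbb E\|u^+-\arg\min M\|^2\le\frac{2\theta}{\mu}\operatorname{gap}(M,u).$$

Both $\arg\min M$ and $\operatorname{gap}(M,u)$ are continuous in $u$, because $g$ is finite and strongly convex. By induction on the round, the iterates converge in probability to those under exact solves. The function $F$ is continuous and bounded below, so Fatou's lemma gives

$$\limsup_{T_3\to\infty}\mathbb E[\varepsilon_0-\varepsilon]<0.45. \tag{9}$$

On the other hand, moving only $\alpha_0$ to $1/\mu$ shows that $\varepsilon_0\ge1/(2\mu)$. So (1) would give

$$\mathbb E[\varepsilon_0-\varepsilon]\ \ge\ \frac{1-\big(1-(1-\theta)r\big)^{3P}}{2(\mu+c_A)} .$$

As $T_3\to\infty$ and then $\Lambda\to\infty$, the right side tends to

$$\tfrac12\big[1-(1-1/P)^{3P}\big]\ \ge\ \tfrac12\big[1-\exp(-3)\big]\ >\ 0.47 .$$

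This contradicts (9) for a sufficiently large $\Lambda$ and a sufficiently large finite $T_3$. ∎

With exact solves, the same instance also contradicts the hierarchical CoCoA bound stated as Theorem 2 of Ioannou et al. (2019), taken with $\theta=0$. That is the step at which the published proof of (1) fails.
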